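# A Sharp Disclosure Threshold for Hessian-based Distributed Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Many one-shot distributed methods ask each client for a local estimate, a gradient and a Hessian, on the understanding that these summaries hide the individual records. We determine, with the exact constant, when they do. Suppose that a client has $n$ records and $p$ dependent continuous covariates stored at resolution $\delta$, where $1/\delta$ grows faster than any power of $\log p$. For least squares, the threshold is
$$n_0=p+\frac{p\log p}{4\log(1/\delta)}.$$
Below $n_0$, the Hessian carries all but a vanishing fraction of the information in each record. Above $n_0$, it carries a vanishing fraction. When $\delta$ is polynomially small, $n_0$ is also the sharp threshold for exact reconstruction of the whole design by a server that knows a vanishing fraction of the covariates. For logistic and other non-quadratic losses, the threshold grows with the number of digits reported. Under a non-resonance condition, $t$ times as many digits move it to $tn_0$. The proofs rest on a new moment bound for random symplectic lattices of growing dimension.

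## 1 Introduction

Hospitals, banks and research consortia often need a joint regression analysis but cannot pool their records. A common solution is for each client to fit a local model and send the estimate, the gradient and the Hessian to a server (He et al., 2016; Cai et al., 2022). Y. Chen et al. (2022) showed that these summaries suffice to cluster heterogeneous clients, select variables and estimate cluster-specific models. Their server needs each client's Hessian separately, because it does not know in advance which clients to pool.

The main justification for this design is that the summaries protect the records. However, records are stored with finitely many digits, and a Hessian has about $p^2/2$ entries. It may therefore have room for the entire dataset. Zhou et al. (2011) used such a count to assess the release of pairwise allele frequencies. Counting shows that a short summary cannot determine the data. It does not show that a longer summary does, nor that a slightly shorter one protects any given record.

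Rigorous results on disclosure are of two kinds. Reconstruction attacks on contingency tables recover one secret column when all other columns are known (Kasiviswanathan et al., 2010, following Dinur and Nissim, 2003). Factorization results recover the whole matrix, but only at low rank. Kueng and Tropp (2021) and Luh (2026) treat sign matrices with $n$ up to about $\sqrt{2p}$, and S. Chen et al. (2022) treat sparse Boolean matrices with $n<p$. Hanada et al. (2026) exhibit disclosure from the Gram matrices of very small sites. For a noisy model with $n\asymp p$, Barbier et al. (2024) predict a factorization transition from simulations and mean-field theory.

There is a simple reason why $n>p$ is harder. If an integer matrix $\mathbf X$ maps $\mathbb Z^p$ onto $\mathbb Z^n$, then $\mathbf X^\top\mathbf X$ determines it up to the order and signs of the rows, because an integer orthogonal matrix is a signed permutation. No matrix with $n>p$ is onto.

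In this article, we show that the counting bound is the true threshold. First, we compute to leading order the information that the summaries carry about any group of records, for general losses and arbitrary local estimators. Second, we show that the transition is all-or-nothing. Third, for least squares, we obtain exact reconstruction up to the same threshold when only $o(p)$ columns are public. The results concern information, and we do not give an efficient attack.

The proof bounds the number of competing datasets by the Gaussian mass of a random lattice. In fixed dimension, related lattice methods for quadratic forms are due to Eskin et al. (1998) and Götze (2004). Here the dimension grows, and powers of $p$ that are harmless constants in fixed dimension determine the threshold. We control them by combining the reverse Minkowski theorem of Regev and Stephens-Davidowitz (2024) with a sum over isotropic sublattices, modeled on the classical constant-term calculation for Siegel Eisenstein series.

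Section 2 describes the summaries and the reconstruction rule, Section 3 states the results, and Section 4 discusses their limits. Appendix A contains the proofs.

## 2 Methods

### 2.1 Summary Statistics of One Client

Fix a client with $n$ records. The covariate vector $\boldsymbol z_i\in\mathbb R^p$ is stored as $\delta\boldsymbol x_i$, where $\boldsymbol x_i\in\mathbb Z^p$ is the integer vector nearest to $\boldsymbol z_i/\delta$. Put
$$\mathbf X=(\boldsymbol x_1,\dots,\boldsymbol x_n)^\top,\qquad \sigma=1/\delta,\qquad h=\log\sigma .$$
The Hessian at the local estimate $\widetilde{\boldsymbol\theta}$ is
$$\widetilde{\mathbf V}=\frac{\delta^2}{n}\mathbf X^\top\mathbf W\mathbf X,\qquad \mathbf W=\operatorname{diag}(w_1,\dots,w_n),$$
where $w_i$ is the second derivative of the loss at record $i$.

The client rounds each entry to the nearest multiple of $n^{-1/2}e^{-B}$. Thus $B\ge0$ counts, in nats, the digits reported beyond the sampling error. Equivalently, the server receives the matrix $\boldsymbol\Gamma$ obtained by rounding $\mathbf X^\top\mathbf W\mathbf X$ to multiples of
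$$\tau=\sigma^2n^{1/2}e^{-B}.$$
Let the discrete variable $T$ collect everything else that is sent. This includes $\widetilde{\boldsymbol\theta}$, the gradient, and the Hessian rows of the intercept or of a few further covariates. The full summary is $S=(\boldsymbol\Gamma,T)$.

For least squares, $\mathbf W=\mathbf I$ and $\mathbf G=\mathbf X^\top\mathbf X$ is an integer matrix. The exact Hessian then corresponds to $\tau=1$, and further digits add nothing.

### 2.2 Reconstruction Rule

For least squares, the server lists all integer matrices $\mathbf X'$ with $\mathbf X'^\top\mathbf X'=\mathbf G$. If some columns of $\mathbf X$ are public, it keeps only the matrices that agree with them. For other losses, it also guesses the weights on a fine grid and lists the matrices that reproduce $\boldsymbol\Gamma$ within the rounding error. The main task is to bound the length of these lists.

## 3 Theoretical Properties

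### 3.1 Notations and Definitions

Limits are taken as $p\to\infty$, and logarithms are natural. Entropy and mutual information are $H(\cdot)$ and $I(\cdot\,;\cdot)$. The operator, Frobenius and entrywise maximum norms are $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_{\max}$, and $\|\cdot\|_{\psi_2}$ is the sub-Gaussian norm of a random vector. The constant $C$ may change from line to line, but does not depend on $n$, $p$ or $\delta$. Define
$$B_0=2h+\tfrac12\log p,\qquad n_0=\frac{pB_0}{2h}=p+\frac{p\log p}{4h}.$$

### 3.2 Asymptotic Properties

We use the following conditions.

**(C1)** The records are independent and identically distributed. For constants $c_0,C_0>0$, we have $\|\boldsymbol z_i\|_{\psi_2}\le C_0$ and $\boldsymbol z_i=\boldsymbol u_i+c_0\boldsymbol g_i$, where $\boldsymbol g_i\sim N(\boldsymbol 0,\mathbf I_p)$ is independent of $\boldsymbol u_i$.

**(C2)** $h/\log\log p\to\infty$ and $h=O(p)$.

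**(C3)** The weights lie in $[0,1]$ and may depend on all of the client's data. The summary $S$ does not depend on the order of the records, and $H(T)=o(p^2B_0)$.

**(C4)** $B/B_0\to t$ for a fixed integer $t\ge1$. Divide the weights into consecutive blocks of length $t$. For some positive sequence $\eta\to0$, the expected fraction of resonant blocks tends to zero. Here a block $\boldsymbol w$ is *resonant* if
$$|\boldsymbol m^\top\boldsymbol w|<e^{-(t-1+\eta)B_0}\quad\text{for some }\boldsymbol m\in\mathbb Z^t\text{ with }0<\|\boldsymbol m\|_\infty\le e^{B_0}.$$

Condition (C1) covers centered Gaussian designs whose covariance eigenvalues are bounded away from zero and infinity. It also covers any sub-Gaussian design measured with Gaussian error. It implies $H(\boldsymbol x_i)=ph+O(p)$. Condition (C2) includes $\delta=p^{-\gamma}$ for every $\gamma>0$, in which case $n_0=\{1+1/(4\gamma)\}p$. Condition (C3) holds for the usual estimates and gradients, reported with $O(B_0)$ digits per coordinate.

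For $t=1$, Condition (C4) asks of the weights only that most are not extremely small. In particular, it holds for the exact least-squares Hessian when $n\asymp n_0$. For $t\ge2$ some such condition is necessary, since equal weights make the extra digits useless. Remark 1 verifies it for logistic regression.

**Theorem 1.** *Suppose that Conditions (C1)–(C4) hold. Let $n^*=tn_0$, and assume $n/n^*\to\kappa\in(0,\infty)$. Then, uniformly in $0\le m\le n$,*
$$I(\boldsymbol x_1,\dots,\boldsymbol x_m;S)=ph\,\big\{\min(n,n^*)-\min(n-m,n^*)\big\}+o(nph).$$

**Corollary 1.** *Suppose that the conditions of Theorem 1 hold, and define the disclosed fraction*
$$D_m=\frac{I(\boldsymbol x_1,\dots,\boldsymbol x_m;S)}{H(\boldsymbol x_1,\dots,\boldsymbol x_m)}.$$

*(a) If $\kappa<1$, then $D_m\to1$ whenever $m\asymp n$.*

*(b) If $\kappa>1$, then $D_m\to0$ whenever $1\le m\le n-n^*$.*

At $n=n^*$, the entropy $nph$ of the data equals, to first order, the size $p^2B/2$ of the reported Hessian. So the Hessian stores nearly all of the data for as long as it has room. Part (b) is much stronger than counting suggests. At $n=1.01n^*$, the summary still contains about 99% of the information in the dataset, yet only a vanishing fraction of the information in any one record.

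For least squares, we obtain stronger conclusions below the threshold.

**Theorem 2.** *Suppose that Conditions (C1)–(C2) hold, and fix $\varepsilon\in(0,1)$. There is a constant $C$ for which the following hold.*

*(a) Let $n\le(1-\varepsilon)n_0$. With probability approaching 1, at most $(\log p)^{Cnp}$ matrices in $\mathbb Z^{n\times p}$ have Gram matrix $\mathbf G$. Moreover, every record satisfies*
$$H(\boldsymbol x_i\mid\mathbf G)\le Cp\log\log p=o\{H(\boldsymbol x_i)\}.$$

*(b) Let $n\le(1-\varepsilon)n_0$, and let a fixed set of $p_0$ columns be public, where*
$$\frac{C(n+p)\log\log p}{h}\le p_0=o(p).$$
*With probability approaching 1, $\mathbf X$ is the only integer matrix with these columns and Gram matrix $\mathbf G$. With probability approaching 1, $\mathbf X^\top\boldsymbol y$ then also determines $\boldsymbol y$, for all $\boldsymbol y$ with entries in a fixed finite set of integers.*

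*(c) Let $(1+\varepsilon)n_0\le n\le p^2$ and $H(T)=o(p^2B_0)$. Every rule based on $\mathbf G$, $T$ and $o(p)$ public columns recovers $\mathbf X$ with probability tending to zero, even up to the order and signs of the rows.*

The range for $p_0$ in (b) is nonempty all the way to the threshold whenever $h^2\gg\log p\,\log\log p$. For $\delta=p^{-\gamma}$, a public fraction of order $\log\log p/\log p$ suffices. The last claim in (b) covers binary outcomes and genotypes, however they depend on $\mathbf X$. Their cross-products with $\mathbf X$ are part of the least-squares summaries.

**Remark 1.** Consider logistic regression. Suppose that $\widetilde{\boldsymbol\theta}$ lies in a fixed set $\Theta$ with $\log|\Theta|=o(n)$, as a sufficiently sparse estimate stored at finite precision does. Suppose also that, uniformly over $\Theta$, the linear predictor has a bounded density and a bounded second moment. A continuous offset or one unrounded active covariate can supply the density. Then the non-resonance requirement holds for every $t$, with $\eta=B_0^{-1/2}$.

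To see this, fix $\boldsymbol\theta\in\Theta$. With probability $1-o(1)$, the absolute predictor lies in $[1/\log B_0,\log B_0]$. On that event, the weight has sub-density at most $CB_0$. A vector $\boldsymbol m$ with $\|\boldsymbol m\|_\infty=M$ therefore contributes at most $CB_0e^{-(t-1+\eta)B_0}/M$ to the probability of resonance. There are $O(M^{t-1})$ such vectors, so the total is at most $CB_0^2e^{-\eta B_0}+o(1)=o(1)$. Hoeffding's inequality over the blocks and a union bound over $\Theta$ finish the argument.

**Remark 2.** For $p=100$ and $\delta=0.01$, the formulas give $n_0=125$ and $B_0\approx16.6$ bits. Double precision then corresponds to $t\approx3$ and $n^*\approx375$. This exceeds the local sample size $200$ in the first logistic simulation of Y. Chen et al. (2022). These figures are only for orientation, since the theory is asymptotic.

**Remark 3.** Reporting fewer digits reduces disclosure. Since $I(\boldsymbol x_i;S)\le H(S)/n$, bound (A.9) below shows the following. If $n\asymp p$, $H(T)=O(p^2)$, and the Hessian is rounded at its sampling error ($B=0$), then only $O(1)$ of the $h$ nats per covariate are disclosed on average.

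## 4 Conclusion

Whether a Hessian hides the records depends on the local sample size, the resolution of the data and the precision of the report. We have located the transition exactly. For least squares, the high-dimensional regime $n\le(1-\varepsilon)p$ lies entirely on the disclosing side.

Several questions remain open. Condition (C2) excludes designs that are entirely binary. Exact reconstruction is proved only for least squares and uses $o(p)$ public columns; without them we obtain a short list. For other losses, the result concerns information, at precisions that are asymptotically integer multiples of $B_0$. The reconstruction rule is an exhaustive search. Finally, $D_1\to0$ is much weaker than differential privacy, and it does not rule out membership inference.

## Appendix A

We first prove five lemmas, of which Lemma 4 is the main estimate. Throughout, (C1)–(C2) hold and $p$ is large. Put
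$$s=\sqrt{2\pi}\,c_0\sigma,\qquad \ell=10\{\log(2p)+2\},\qquad \mathrm e(x)=e^{2\pi\mathrm ix}.$$
Then $\log s=h+O(1)$ and $s\ge\ell^2$. We use the standard bound
$$H(\boldsymbol Y)\le\frac D2\log\Big\{2\pi e\Big(\frac{\mathbb E\|\boldsymbol Y\|_2^2}{D}+\frac1{12}\Big)\Big\}\qquad\text{for random }\boldsymbol Y\in\mathbb Z^D.\tag{A.1}$$

For a lattice $\Lambda$, let $\det\Lambda$ be its covolume in its span, with $\det\{0\}=1$. Let $\Lambda^*$ be its dual, and let $\rho(\Lambda)=\sum_{\boldsymbol v\in\Lambda}e^{-\pi\|\boldsymbol v\|_2^2}$. A sublattice $\Lambda'$ is *primitive* if it contains every point of $\Lambda$ in its span. In that case, $\Lambda/\Lambda'$ denotes the projection of $\Lambda$ orthogonal to $\Lambda'$. We use two standard inequalities (Regev and Stephens-Davidowitz, 2024; Grayson, 1984):
$$\rho(\Lambda)\le\rho(\Lambda')\rho(\Lambda/\Lambda'),\qquad \det(\Lambda_1\cap\Lambda_2)\det(\Lambda_1+\Lambda_2)\le\det\Lambda_1\det\Lambda_2.\tag{A.2}$$
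The second holds for any sublattices $\Lambda_1,\Lambda_2$ of $\Lambda$.

For a real symmetric $p\times p$ matrix $\mathbf A$, define
$$\Lambda_{\mathbf A}=\big\{(\boldsymbol e/s,\ s(\mathbf A\boldsymbol e-\boldsymbol m)):\boldsymbol e,\boldsymbol m\in\mathbb Z^p\big\},\qquad \alpha(\mathbf A)=\max_{\Lambda'\subseteq\Lambda_{\mathbf A}}\frac1{\det\Lambda'}.$$
Both depend only on $\mathbf A$ modulo 1, and $\det\Lambda_{\mathbf A}=1$. We label the points of $\Lambda_{\mathbf A}$ by $(\boldsymbol e,\boldsymbol m)$.

Suppose that the vectors $\boldsymbol e$ occurring in a sublattice $\Lambda'$ span a space of dimension $a$, and that its part with $\boldsymbol e=\boldsymbol0$ has rank $j$. Sublattices of $\mathbb Z^p$ have determinant at least 1, so
$$\operatorname{rank}\Lambda'=a+j,\qquad \det\Lambda'\ge s^{j-a}.\tag{A.3}$$
In particular, $1\le\alpha(\mathbf A)\le s^p$.

**Lemma 1.** *Given $\boldsymbol u_1,\dots,\boldsymbol u_n$, the entries of $\mathbf X$ are independent and have point probabilities at most $1/s$. Also $H(\boldsymbol x_i)=ph+O(p)$, and*
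$$|\mathbb E\,\mathrm e(\boldsymbol\xi^\top\boldsymbol x_i)|\le\sum_{\boldsymbol m\in\mathbb Z^p}e^{-\pi s^2\|\boldsymbol\xi-\boldsymbol m\|_2^2}\qquad(\boldsymbol\xi\in\mathbb R^p).\tag{A.4}$$
*Moreover, $\mathbb E\|\mathbf X\|_2^4\le C\sigma^4(n+p)^2$. For a constant $C_1$, the event $\Omega=\{\|\mathbf X\|_2\le C_1\sigma\sqrt{n+p}\}$ has probability at least $1-2e^{-(n+p)}$.*

**Proof.** Condition on the $\boldsymbol u_i$. The mass function of an entry is a Gaussian density with maximum $1/s$, convolved with the indicator of $[-\frac12,\frac12]$ and evaluated on $\mathbb Z$. This gives the bound on point probabilities, and Poisson summation gives (A.4).

The rounding errors are conditionally independent and bounded by $1/2$. By the Fourier series of the sawtooth function, their conditional means are $O(e^{-\pi s^2})=O(1/p)$. Hence $\|\boldsymbol x_i\|_{\psi_2}\le C\sigma$. The bounds on $\|\mathbf X\|_2$ are now the standard ones for a matrix with independent sub-Gaussian rows. Finally, $H(\boldsymbol x_i)\ge p\log s$ by the first claim, and (A.1) gives the matching upper bound. $\square$

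**Lemma 2.** *Let $K\subseteq\mathbb R^p$ be a subspace of dimension $k$, and let $\Lambda_{\mathbf A,K}$ consist of the points of $\Lambda_{\mathbf A}$ with $\boldsymbol e\in K$. Then $\rho(\Lambda_{\mathbf A,K})\le3\ell^{8k}\alpha(\mathbf A)$.*

**Proof.** The reverse Minkowski theorem (Regev and Stephens-Davidowitz, 2024) states the following. If $\Lambda$ has rank $r\ge1$ and all its sublattices have determinant at least 1, then $\rho\{10(\log r+2)\Lambda\}\le3/2$. In particular, $\rho(\ell\Lambda)\le3/2$ when $r\le2p$.

Write $\Lambda=\Lambda_{\mathbf A,K}$. Choose a sublattice $\Lambda'$ maximizing $\ell^{\operatorname{rank}\Lambda'}/\det\Lambda'$, and let $r$ be its rank. It is primitive.

Comparison with the sublattices containing $\Lambda'$ shows that $\ell^{-1}(\Lambda/\Lambda')$ satisfies the hypothesis of the theorem. Hence $\rho(\Lambda/\Lambda')\le3/2$. Comparison with the sublattices of $\Lambda'$ shows, by duality, that $\ell\Lambda'^*$ also satisfies it. Poisson summation then gives
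$$\rho(\Lambda')\le\rho(\ell^{-2}\Lambda')=\frac{\ell^{2r}}{\det\Lambda'}\,\rho(\ell^2\Lambda'^*)\le\tfrac32\ell^{2r}\alpha(\mathbf A).$$
Comparison with $\{0\}$, together with (A.3), gives $s^{r-2k}\le\det\Lambda'\le\ell^r$. Since $s\ge\ell^2$, we have $r\le4k$. Now apply (A.2). $\square$

For integers $1\le a\le b\le p$, put
$$j=p-b,\qquad d=ab-\frac{a(a-1)}2,\qquad z_0=p+b-a+4.$$

**Lemma 3.** *Let $z\ge z_0$.*

*(i) If $L\subseteq\mathbb Z^p$ is a lattice of rank $q$ and $y\ge q+1$, then $\sum_U(\det U)^{-y}\le C^{qr}$. The sum is over the primitive sublattices $U\subseteq L$ of rank $r$.*

*(ii) Let $U\subseteq V$ be primitive sublattices of $\mathbb Z^p$ of ranks $a$ and $b$. For a bilinear map $\Phi:U\times V\to\mathbb Q/\mathbb Z$ that is symmetric on $U\times U$, let $\nu(\Phi)$ be the index in $U$ of $\{\boldsymbol e:\Phi(\boldsymbol e,\cdot)=0\}$. Then $\sum_\Phi\nu(\Phi)^{-z}\le2$.*

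*(iii) Let $\mathbf Y$ range over the $d$-dimensional space of real $a\times b$ matrices whose leading $a\times a$ block is symmetric. Then*
$$\mathcal J(z):=\int\det(\mathbf I_a+\mathbf Y\mathbf Y^\top)^{-z/2}\,d\mathbf Y\le C^{ap}p^{-d/2}.$$

**Proof.** (i) Some coordinate projection embeds $L$ in $\mathbb Z^q$. Projecting $U$ and passing to its primitive closure is injective and does not increase the determinant. So we may take $L=\mathbb Z^q$ and $r\ge1$.

Choose $r$ coordinates on which a basis of $U$ has its largest absolute minor $\nu$. Then $\nu\le\det U$. The projection of $U$ to these coordinates is a sublattice $L'\subseteq\mathbb Z^r$ of index $\nu$. By Cramer's rule, the span of $U$ is the graph of a rational matrix with entries in $[-1,1]$.

Modulo 1, this matrix is a homomorphism $\mathbb Z^r/L'\to(\mathbb Q/\mathbb Z)^{q-r}$. There are $\nu^{q-r}$ such homomorphisms, and each has at most $3^{r(q-r)}$ lifts. Hermite normal form gives $\sum_{L'}[\mathbb Z^r:L']^{-x}=\prod_{i=0}^{r-1}\zeta(x-i)$, which is at most $2^r$ for $x=y-q+r\ge r+1$. The required sum is thus at most $\binom qr3^{r(q-r)}2^r$.

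(ii) Fix an abelian group $Q$ of order $\nu$. At most $\nu^a/|\operatorname{Aut}Q|$ sublattices of $U$ have quotient isomorphic to $Q$. Suppose that one of them is the left kernel of $\Phi$. By symmetry, $\Phi|_{U\times U}$ descends to $Q\times Q$, leaving at most $|\operatorname{End}Q|$ choices. The other $b-a$ basis vectors of $V$ give at most $\nu^{b-a}$ choices.

Modulo its radical, $\operatorname{End}Q$ is a product of matrix rings over prime fields. Their matrix sizes add up to the number of cyclic factors of $Q$ of prime-power order, which is at most $\log_2\nu$. An $r\times r$ matrix over a finite field is invertible with probability at least $2^{-r}$. Hence $|\operatorname{End}Q|\le\nu|\operatorname{Aut}Q|$. There are at most $\nu$ abelian groups of order $\nu$, so the sum is at most $\sum_\nu\nu^{b+2-z}\le\zeta(2)$.

(iii) We follow the recursive method of Hua (1963). For $y\ge r+1$,
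$$J_r(y):=\int_{\mathbb R^r}(1+\|\boldsymbol v\|_2^2)^{-y/2}d\boldsymbol v=\pi^{r/2}\frac{\Gamma\{(y-r)/2\}}{\Gamma(y/2)}\le(C/y)^{r/2}.$$
The inequality follows by integrating $(\log\Gamma)'(x)\ge\log x-2$, valid for $x\ge\frac12$.

Write $\mathbf Y=(\mathbf Y_1,(\mathbf I+\mathbf Y_1^2)^{1/2}\mathbf Y_2)$ with $\mathbf Y_1$ symmetric. Then
$$\mathcal J(z)=F_a(z-b+a)\int\det(\mathbf I+\mathbf Y_2\mathbf Y_2^\top)^{-z/2}d\mathbf Y_2,\qquad F_a(y)=\int|\det(\mathbf Y_1+\mathrm i\mathbf I)|^{-y}d\mathbf Y_1.$$
Integrating one row at a time shows that the $\mathbf Y_2$-integral equals $\prod_{i=0}^{a-1}J_{b-a}(z-i)$.

For $F_a$, let $\mathbf Y_0$ be the leading block of order $a-1$, and let $\boldsymbol v$ be the last column without its diagonal entry. The Schur complement of $\mathbf Y_0+\mathrm i\mathbf I$ has imaginary part $1+\boldsymbol v^\top(\mathbf I+\mathbf Y_0^2)^{-1}\boldsymbol v$. Integrating the last diagonal entry and then $\boldsymbol v$ gives
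$$F_a(y)=J_1(y)J_{a-1}(2y-2)F_{a-1}(y-1).$$
Since $z-b+a\ge p+4$, we obtain $\mathcal J(z)\le\prod_{i=0}^{a-1}\{C/(p-i)\}^{(b-i)/2}$. The claim follows from $\sum_{i<a}(b-i)=d$ and $\prod_{i<a}(p-i)\ge(p/e)^a$. $\square$

**Lemma 4.** *Fix $\varepsilon\in(0,1)$. Let the entries of $\mathbf A$ on and above the diagonal be independent and uniform modulo 1. For large $p$,*
$$\mathbb E\,\alpha(\mathbf A)^\omega\le2\qquad\text{for all }0\le\omega\le(1-\varepsilon)n_0.$$

**Proof.** *Step 1: reduction to isotropic sublattices.* Since $\mathbf A$ is symmetric, the standard symplectic form on $\Lambda_{\mathbf A}$ equals $\pm(\boldsymbol e^\top\boldsymbol m'-\boldsymbol e'^\top\boldsymbol m)$. This form is integral and unimodular. Hence the symplectic complement $\Lambda''$ of a primitive sublattice $\Lambda'$ is isometric to $(\Lambda_{\mathbf A}/\Lambda')^*$, and $\det\Lambda''=\det\Lambda'$.

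Choose $\Lambda'$ with the smallest determinant and, subject to that, the smallest rank. By (A.2), $\Lambda'\cap\Lambda''$ also has the smallest determinant. Therefore $\Lambda'\subseteq\Lambda''$, that is, $\Lambda'$ is isotropic. If $\alpha(\mathbf A)>1$, then (A.3) forces $j<a$.

*Step 2: parametrization.* Let $\Lambda'$ be primitive and isotropic. Put
$$M=\{\boldsymbol m:(\boldsymbol0,\boldsymbol m)\in\Lambda'\},\qquad V=M^\perp\cap\mathbb Z^p.$$
Then $\det V=\det M$. Let $L$ be the lattice of vectors $\boldsymbol e$ occurring in $\Lambda'$, and let $U$ be its primitive closure in $\mathbb Z^p$. Isotropy gives $U\subseteq V$. The ranks of $U$, $V$ and $M$ are $a$, $b$ and $j=p-b$.

For $(\boldsymbol e,\boldsymbol m)\in\Lambda'$ and $\boldsymbol v\in V$, set $\Phi(\boldsymbol e,\boldsymbol v)=\boldsymbol m^\top\boldsymbol v$. This is well defined, and it extends to a rational bilinear form on $U\times V$. By isotropy, it is symmetric on $U\times U$. By primitivity,
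$$\Lambda'=\{(\boldsymbol e,\boldsymbol m)\in U\times\mathbb Z^p:\boldsymbol m^\top\boldsymbol v=\Phi(\boldsymbol e,\boldsymbol v)\text{ for all }\boldsymbol v\in V\}.$$
So $(U,V,\Phi)$ determines $\Lambda'$. Every integer-valued linear functional on $V$ extends to $\mathbb Z^p$, and hence $[U:L]=\nu(\Phi)$.

Choose an orthonormal basis of the span of $V$ whose first $a$ vectors span the same space as $U$. Let $\mathbf Y$ be the matrix of $\mathbf A|_{U\times V}-\Phi$ in this basis. Projecting $\Lambda'$ orthogonally to its part with $\boldsymbol e=\boldsymbol0$ gives
$$\det\Lambda'=s^{j-a}\,\nu(\Phi)\,\det U\,\det V\,\det(\mathbf I_a+s^4\mathbf Y\mathbf Y^\top)^{1/2}.\tag{A.5}$$

*Step 3: averaging.* Extend a basis of $U$ to one of $V$, and then to one of $\mathbb Z^p$. In this basis, the $d$ free entries of $\mathbf A|_{U\times V}$ are independent and uniform modulo 1. Averaging over them, and summing over a class of $\Phi$ modulo 1, therefore gives an integral over $\mathbb R^d$.

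Let $\lambda_1,\dots,\lambda_b$ be the Gram–Schmidt lengths of the basis of $V$. The change to the orthonormal coordinates $\mathbf Y$ is triangular, with Jacobian
$$\prod_{i\le a}\ \prod_{i\le l\le b}\lambda_i\lambda_l=(\det U)^{b+1-a}(\det V)^a.$$
For $z\ge z_0$, (A.5) and Lemma 3(ii) now give
$$\mathbb E\sum_{\Lambda'\text{ of type }(a,b)}(\det\Lambda')^{-z}\le2s^{z(a-j)-2d}\,\mathcal J(z)\sum_U(\det U)^{b+1-a-z}\sum_{M\subseteq U^\perp}(\det M)^{a-z}.$$
The inner sum is taken in a lattice of rank $p-a$, and $z-a\ge p-a+1$. For the outer sum, $z-b-1+a\ge p+1$. So Lemma 3(i) applies to both. For $j<a$, we conclude from Lemma 3(iii) that
$$\mathbb E\sum_{\Lambda'\text{ of type }(a,b)}(\det\Lambda')^{-z}\le C^{ap}s^{z(a-j)-2d}p^{-d/2}.\tag{A.6}$$

*Step 4: the exponents.* Let $j<a\le b$. Then $b>p/2$, so $d\ge ap/4$. Since $j\le p-a$, we also have
$$d-\frac{p(a-j)}2\ge\frac{a(p-a)}2-aj+\frac{pj}2\ge\frac{j(p-a)}2\ge0.\tag{A.7}$$
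Take $z=\max(\omega,z_0)$ in (A.6). If $z=z_0$, then
$$z(a-j)-2d=3a-4j-j^2-2j(b-a)\le3a.$$
As $\log s=O(p)$, the right side of (A.6) is then at most $C^{ap}p^{-ap/8}$.

If $z=\omega$, use $\omega\log s\le(1-\varepsilon/2)(p/2)\log(s^2\sqrt p)$, which holds for large $p$. By (A.7), the right side of (A.6) is at most
$$C^{ap}(s^2\sqrt p)^{-\varepsilon d/2}\le C^{ap}p^{-\varepsilon ap/16}.$$

If $\alpha(\mathbf A)>1$, the sublattice from Step 1 satisfies $\alpha(\mathbf A)^\omega\le(\det\Lambda')^{-z}$. For each $a$ there are at most $a$ values of $j$. Thus
$$\mathbb E\,\alpha(\mathbf A)^\omega\le1+\sum_{a=1}^pa\,(Cp^{-\varepsilon/16})^{ap}\le2.\qquad\square$$

**Lemma 5.** *Let $R>0$. Suppose that $\boldsymbol w\in[0,1]^t$ satisfies $|\boldsymbol m^\top\boldsymbol w|\ge1/(2R)$ for all $\boldsymbol m\in\mathbb Z^t$ with $0<\|\boldsymbol m\|_\infty\le e^{B_0}$. Let $\mathbf A$ be symmetric, with independent $N(0,R^2)$ entries on and above the diagonal. For $0\le\omega\le(1-\varepsilon)n_0$,*
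$$\mathbb E\prod_{i=1}^t\alpha(w_i\mathbf A)^\omega\le C^{\omega p+p^2}.$$

**Proof.** Let $\boldsymbol\Xi_1,\dots,\boldsymbol\Xi_t$ be further independent symmetric matrices, with independent $N(0,e^{-2B_0})$ entries on and above the diagonal. Since $e^{-B_0}\sqrt p=\sigma^{-2}$, all of them satisfy $\|\boldsymbol\Xi_i\|_2\le C/s^2$ with probability at least $1/2$.

The map $(\boldsymbol v,\boldsymbol v')\mapsto(\boldsymbol v,\boldsymbol v'+s^2\boldsymbol\Xi_i\boldsymbol v)$ takes $\Lambda_{w_i\mathbf A}$ to $\Lambda_{w_i\mathbf A+\boldsymbol\Xi_i}$. On the above event it has bounded norm, so $\alpha(w_i\mathbf A)\le C^p\alpha(w_i\mathbf A+\boldsymbol\Xi_i)$.

Fix one matrix position. By its Fourier series, the joint density modulo 1 of the $t$ entries of $w_i\mathbf A+\boldsymbol\Xi_i$ at that position is at most
$$\sum_{\boldsymbol m\in\mathbb Z^t}\exp\big[-2\pi^2\{e^{-2B_0}\|\boldsymbol m\|_2^2+R^2(\boldsymbol m^\top\boldsymbol w)^2\}\big].$$
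This is a Gaussian sum over a lattice of fixed rank $t$ with minimum distance at least $1/2$, so it is bounded. Different positions are independent. The $t$ matrices therefore have density at most $C^{p^2}$ relative to $t$ independent uniform ones. Now apply Lemma 4. $\square$

Both theorems use the following calculation. Fix weights $w_i$ and an integer matrix $\mathbf E$ with rows $\boldsymbol e_i$, and put
$$\mathbf D(\mathbf E)=(\mathbf X+\mathbf E)^\top\mathbf W(\mathbf X+\mathbf E)-\mathbf X^\top\mathbf W\mathbf X.$$
Then $\frac12\operatorname{tr}(\mathbf A\mathbf D)=\sum_iw_i\boldsymbol x_i^\top\mathbf A\boldsymbol e_i$ plus a term free of $\mathbf X$. By (A.4),
$$e^{-\pi\|\mathbf E\|_F^2/s^2}\,\big|\mathbb E_{\mathbf X}\,\mathrm e\{\tfrac12\operatorname{tr}(\mathbf A\mathbf D)\}\big|\le\prod_i\ \sum_{\boldsymbol m\in\mathbb Z^p}e^{-\pi\|\boldsymbol e_i\|_2^2/s^2-\pi s^2\|w_i\mathbf A\boldsymbol e_i-\boldsymbol m\|_2^2}.\tag{A.8}$$
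The sum of the $i$th factor over $\boldsymbol e_i\in K\cap\mathbb Z^p$ is $\rho(\Lambda_{w_i\mathbf A,K})$.

### Proof of Theorem 1

Let $H_k=H(S\mid\boldsymbol x_{k+1},\dots,\boldsymbol x_n)$, which is nondecreasing in $k$. By exchangeability, the mutual information in the theorem is $H_n-H_{n-m}$. It therefore suffices to prove, along every sequence $k=k(p)$, that
$$H_k=ph\min(k,n^*)+o(nph).$$
Note that $nph\asymp p^2B_0$ and $\log(1+n/p)=o(B_0)$.

Let $\boldsymbol w^\circ$ be the weights rounded down to multiples of $e^{-(t+2)B_0}$. This vector has at most $e^{CnB_0}=e^{o(nph)}$ possible values. For large $p$,
$$\|\boldsymbol\Gamma-\mathbf X^\top\mathbf W^\circ\mathbf X\|_{\max}\le\frac\tau2+e^{-(t+2)B_0}\|\mathbf X\|_2^2\le\frac\tau2\Big\{1+\frac{\|\mathbf X\|_2^2}{C_1^2\sigma^2(n+p)}\Big\}.$$
The right side is at most $\tau$ on $\Omega$.

*Step 1: upper bound.* We have $\|\mathbf X^\top\mathbf W\mathbf X\|_F^2\le\min(n,p)\|\mathbf X\|_2^4$. Applying (A.1) to $\boldsymbol\Gamma/\tau$ gives
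$$H(\boldsymbol\Gamma)\le\frac{p(p+1)}2\Big\{B+\frac12\log\Big(1+\frac np\Big)+C\Big\}.\tag{A.9}$$
Hence $H_k\le H(S)\le n^*ph+o(nph)$.

The rounding bound and Jensen's inequality give $H(\boldsymbol\Gamma\mid\mathbf X,\boldsymbol w^\circ)\le Cp^2$. Consequently we also have
$$H_k\le kH(\boldsymbol x_1)+H(\boldsymbol w^\circ)+H(T)+Cp^2=kph+o(nph).$$

*Step 2: counting competing datasets.* Fix $\varepsilon\in(0,1)$, let $k\le(1-\varepsilon)n^*$, and put $R=e^{(t-1+\eta)B_0}$. Call a block *good* if it satisfies the hypothesis of Lemma 5. A non-resonant block is good after rounding. By (C4), there is a sequence $\beta\to0$ such that, with probability approaching 1, all but $\beta n$ blocks of $\boldsymbol w^\circ$ are good. Let $\mathcal W$ be the set of grid vectors with this property.

Fix a nonrandom $\boldsymbol w\in\mathcal W$. Let $N(\boldsymbol w)$ count the integer matrices $\mathbf E$, supported on the first $k$ rows, such that
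$$\|\mathbf E\|_2\le2C_1\sigma\sqrt{n+p},\qquad\|\mathbf D(\mathbf E)\|_{\max}\le2\tau.$$
These matrices satisfy $\|\mathbf E\|_F^2\le Cs^2np$.

Since $\tau R=e^{o(B_0)}$, the allowed values of $\mathbf D$ are covered by $e^{o(p^2B_0)}$ boxes of half-width $1/R$. Take $\mathbf A$ as in Lemma 5. For a box with center $\mathbf D_0$, the Gaussian characteristic function gives
$$\mathbf 1\{\|\mathbf D-\mathbf D_0\|_{\max}\le1/R\}\le e^{Cp^2}\,\mathbb E_{\mathbf A}\,\mathrm e\big[\tfrac12\operatorname{tr}\{\mathbf A(\mathbf D-\mathbf D_0)\}\big].$$
Average over $\mathbf X$, apply (A.8) to the first $k$ rows, and sum over $\mathbf E$ and the boxes. With Lemma 2, this yields
$$\mathbb EN(\boldsymbol w)\le e^{o(nph)}\,\mathbb E_{\mathbf A}\prod_{i\le k}\rho(\Lambda_{w_i\mathbf A})\le e^{o(nph)}\ell^{Cnp}\,\mathbb E_{\mathbf A}\prod_{i\le k}\alpha(w_i\mathbf A).$$

Let $\omega\le k/t\le(1-\varepsilon)n_0$ be the number of complete good blocks among the first $k$ rows. The remaining $o(n)$ rows contribute at most $s^p$ each. For the good blocks, Hölder's inequality with $\omega$ equal exponents and Lemma 5 give the bound $C^{np+p^2}$. Since $\log\ell=o(h)$,
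$$\max_{\boldsymbol w\in\mathcal W}\mathbb EN(\boldsymbol w)\le e^{o(nph)}.$$
By Markov's inequality and a union bound over $\mathcal W$, there is a nonrandom $N_*=e^{o(nph)}$ for which the event
$$\Omega'=\Omega\cap\{\boldsymbol w^\circ\in\mathcal W\}\cap\Big\{\max_{\boldsymbol w\in\mathcal W}N(\boldsymbol w)\le N_*\Big\}$$
has probability approaching 1. This union bound is what allows the weights to depend on the data.

*Step 3: lower bound.* Given $S$, $\boldsymbol w^\circ$ and the last $n-k$ rows, list all integer completions $\mathbf X'$ with
$$\|\mathbf X'\|_2\le C_1\sigma\sqrt{n+p},\qquad\|\mathbf X'^\top\mathbf W^\circ\mathbf X'-\boldsymbol\Gamma\|_{\max}\le\tau.$$
On $\Omega'$, this list contains $\mathbf X$ and has at most $N_*$ members. Let $q=1-P(\Omega')$. Using (A.1) on the complement of $\Omega'$,
$$H(\mathbf X\mid S,\boldsymbol x_{k+1},\dots,\boldsymbol x_n)\le H(\boldsymbol w^\circ)+\log2+\log N_*+\frac{qnp}2\log\frac{C\sigma^2}q=o(nph).$$
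Therefore $H_k\ge kH(\boldsymbol x_1)-o(nph)$ for $k\le(1-\varepsilon)n^*$. For larger $k$, use monotonicity and let $\varepsilon\downarrow0$. $\square$

### Proof of Corollary 1

Part (a) is immediate from Theorem 1. For (b), Theorem 1 gives $D_m\to0$ at $m=\lfloor n-n^*\rfloor\asymp n$. Since the records are independent and are exchangeable given $S$, the increments
$$I(\boldsymbol x_m;S\mid\boldsymbol x_1,\dots,\boldsymbol x_{m-1})=H(\boldsymbol x_1)-H(\boldsymbol x_m\mid S,\boldsymbol x_1,\dots,\boldsymbol x_{m-1})$$
are nondecreasing in $m$. Hence $D_m$ is nondecreasing, which covers all smaller $m$. $\square$

### Proof of Theorem 2

*Step 1: a count at each rank.* Let $\mathbf W=\mathbf I$ and $n\le(1-\varepsilon)n_0$. For $1\le k\le\min(n,p)$, let $N_k$ count the integer matrices $\mathbf E$ of rank $k$ such that
$$\|\mathbf E\|_2\le2C_1\sigma\sqrt{n+p},\qquad\mathbf D(\mathbf E)=\boldsymbol0.$$
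These matrices satisfy $\|\mathbf E\|_F^2\le Cs^2(n+p)k$. Matrices with the same Gram matrix have the same operator norm. On $\Omega$, every competitor of $\mathbf X$ is therefore counted by some $N_k$.

Let $\mathbf A$ be symmetric, with independent uniform entries in $[0,2]$ on and above the diagonal. Since $\mathbf D$ is integral,
$$\mathbf 1\{\mathbf D=\boldsymbol0\}=\mathbb E_{\mathbf A}\,\mathrm e\{\tfrac12\operatorname{tr}(\mathbf A\mathbf D)\}.$$
To sum (A.8) over matrices of rank $k$, choose $k$ rows that span the row space $K$. First sum the other rows over $K\cap\mathbb Z^p$, and then sum the chosen rows over $\mathbb Z^p$. Lemmas 2 and 4 give
$$\mathbb EN_k\le e^{C(n+p)k}\binom nk(3\ell^{8p})^k(3\ell^{8k})^{n-k}\,\mathbb E\,\alpha(\mathbf A)^n\le\ell^{C(n+p)k}.\tag{A.10}$$

*Step 2: part (a).* We have $(n+p)k\le2np$. Summing (A.10) and applying Markov's inequality proves the first claim.

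For the second, write $\mathbf G_m=\sum_{i\le m}\boldsymbol x_i\boldsymbol x_i^\top$, adding independent records as needed. Let $n'=\lfloor(1-\varepsilon/2)n_0\rfloor$, and let $N$ be the number of integer $n'\times p$ matrices with Gram matrix $\mathbf G_{n'}$.

On the event $\Omega$ for these $n'$ rows, apply (A.10) and Jensen's inequality. On its complement, use $\log N\le n'p\log(1+2\sqrt{\operatorname{tr}\mathbf G_{n'}})$, whose contribution is negligible by Lemma 1 and the Cauchy–Schwarz inequality. Together with the chain rule, this gives
$$\sum_{m=1}^{n'}H(\boldsymbol x_1\mid\mathbf G_m)=H(\boldsymbol x_1,\dots,\boldsymbol x_{n'}\mid\mathbf G_{n'})\le\mathbb E\log N\le Cn'p\log\log p.$$
The summands are nondecreasing, because
$$H(\boldsymbol x_1\mid\mathbf G_{m+1})\ge H(\boldsymbol x_1\mid\mathbf G_{m+1},\boldsymbol x_{m+1})=H(\boldsymbol x_1\mid\mathbf G_m).$$
Since $n'-n+1\ge\varepsilon n'/2$, the claim follows.

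*Step 3: part (b).* Let $\mathbf X_0$ be the public block and $\mathbf X_1$ the remaining block. Since $p_0=o(p)$, Step 1 applies to $\mathbf X_1$ with $\varepsilon/2$ in place of $\varepsilon$. A competitor has the form $(\mathbf X_0,\mathbf X_1+\mathbf E)$ with $\mathbf E\ne\boldsymbol0$. On $\Omega$, the matrix $\mathbf E$ is counted by one of the $N_k$ for $\mathbf X_1$. It must also satisfy $\mathbf X_0^\top\mathbf E=\boldsymbol0$.

Condition on $\mathbf X_1$ and the $\boldsymbol u_i$. If $\mathbf E$ has rank $k$, the equation $\boldsymbol v^\top\mathbf E=\boldsymbol0$ determines $k$ coordinates of $\boldsymbol v$ from the others. By Lemma 1, all $p_0$ public columns satisfy it with probability at most $s^{-kp_0}$. The probability that a competitor exists is thus at most
$$P(\Omega^c)+\sum_{k\ge1}\big(\ell^{C(n+p)}s^{-p_0}\big)^k.$$
This tends to zero when the constant in the lower bound on $p_0$ is large enough.

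Two vectors with entries in a fixed finite set differ by one of at most $C^n$ vectors. Each nonzero difference lies in the kernel of $\mathbf X^\top$ with probability at most $s^{-p}$. The condition on $p_0$ implies $n=o(ph)$, so $C^ns^{-p}\to0$.

*Step 4: part (c).* On $\Omega$, we have $\|\mathbf G\|_F\le C\sigma^2n\sqrt p$. A ball of radius $r$ in $\mathbb R^D$ contains at most $\{C(1+r/\sqrt D)\}^D$ integer points. So, on $\Omega$, the number of possible values of $\mathbf G$ is at most
$$(C\sigma^2n/\sqrt p)^{p(p+1)/2}=\exp\{n_0ph+o(nph)\}.$$
By the same count, $o(p)$ public columns take $e^{o(nph)}$ values on $\Omega$. By Markov's inequality applied to its log-probability, $T$ lies in a fixed set of size $e^{o(nph)}$ with probability approaching 1.

Allow also for the $2^nn!=e^{o(nph)}$ signed row permutations. Outside an event of vanishing probability, a deterministic rule can then succeed on at most $\exp\{n_0ph+o(nph)\}$ matrices. Each matrix has probability at most $s^{-np}$. Since $n\ge(1+\varepsilon)n_0$, the success probability tends to zero. A randomized rule is a mixture of deterministic ones, so the same bound applies. $\square$
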